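\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Convergence of ASGO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASGO is an adaptive gradient method for matrix parameters, whose convergence
rate is governed by the trace norms of a smoothness matrix and a noise matrix.
Existing proofs of this rate bound the square root of the accumulated
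gradients in terms of the optimality gap, and then solve for the gap. We give a
direct proof with neither step. We shift the minimizer along the polar factor
of the gradient history, which cancels the square root exactly. Convexity,
smoothness at the minimizer and the Cauchy--Schwarz inequality then give the
smooth convergence theorem of An et al.\ with all three constants improved. The
whole argument, including its two lemmas, takes about a page. It also gives
their nonsmooth theorem with leading constant $3/2$. We show that this constant
is optimal, so the constant $1$ in the original statement must be corrected.
\end{abstract}

\section{Introduction}

Most parameters of a neural network come arranged in matrices, and a growing
family of optimizers adapts its preconditioner to this arrangement. Among the
simplest is ASGO \citep{an}, introduced independently as one-sided Shampoo by
\citet{xie}. Apart from a small damping term, its update is
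\begin{align*}
  W_{t+1}=W_t-\eta S_t^{-1}G_t,\quad\text{where } W_t,G_t\in\RR^{m\times n}
  \text{ and } S_t=\Big(\sum_{s\le t}G_sG_s^\top\Big)^{1/2}.
\end{align*}
\citet{an} state two convergence theorems for convex objectives. The nonsmooth
theorem bounds the total optimality gap by a multiple of $\tr S_{T-1}$. The
smooth theorem, which is built on it and takes most of the work, gives an
explicit rate with no dimension factor. It is the basis for their conclusion
that ASGO benefits from low-rank noise and block diagonal Hessians.

The passage from the first theorem to the second is laborious because
$\tr S_{T-1}$ is a nonlinear function of gradients and noise together. The
known proofs separate the two under the square root and estimate each part.
They then bound the gradients by the optimality gap, and finally solve an
inequality that has the gap on both sides. It is natural to wonder whether any
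of this is necessary: \textit{Can the smooth rate be obtained without
estimating $\tr S_{T-1}$ at all?}

We show that it can. The trace equals $\sum_t\langle G_t,U_t\rangle$ for
matrices $U_t$ with $\sum_tU_tU_t^\top\preceq I$. It therefore disappears from
the regret bound if $W_t$ is compared with a point $W_*+\kappa U_t$ rather than
with the minimizer $W_*$. These points are almost optimal on average, because
the $T$ shifts share a single budget $I$. This paper makes three contributions.
\begin{itemize}
  \item We give a short, self-contained proof of the smooth theorem of
  \citet{an}, for the same algorithm and under the same assumptions. The
  constants $(4,\,2\sqrt2,\,2)$ become $(9/8,\,3/2,\,1/2)$
  (Theorem~\ref{thm:smooth}).
  \item We obtain the nonsmooth theorem and its corollary along the way, with
  leading constant $3/2$. A two-dimensional example shows that every smaller
  constant fails, including the printed constant $1$
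  (Theorem~\ref{thm:nonsmooth} and Proposition~\ref{prop:sharp}).
  \item We observe that the proof needs only a growth bound at the minimizer,
  and that it works for every step size (Proposition~\ref{prop:general}).
\end{itemize}
Appendices~\ref{app:lemmas}--\ref{app:smooth} contain the complete proof of both
theorems.

\section{Related Work}

\paragraph{Regret Bounds with Matrix Preconditioners.}
The regret analysis of ASGO descends from that of full-matrix AdaGrad
\citep{duchi}, which \citet{gupta} recast using the be-the-leader lemma.
\citet{xie} and \citet{kovalev25} extend the latter approach to a class of
preconditioners that includes ASGO, with the damping placed inside the square
root. Our Lemma~\ref{lem:regret} is this known regret bound, and its proof keeps
the usual telescoping sum. Our only economy there is to read both of the
required matrix inequalities from one identity. One comes from the classical
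eigenvector proof that the square root is operator monotone, and the other is a
condensed form of the trace computation of \citet{an}.

\paragraph{From Regret to Smooth Rates.}
The standard reduction uses the self-bounding inequality
$\|\nabla f(W)\|_{L^{-1}}^2\le2(f(W)-f(W_*))$ and ends with an implicit
inequality for the gap. It appears in \citet{levy} and \citet{orabona} for
scalar step sizes, in \citet{liu} for diagonal ones, and in \citet{an},
\citet{xie} and \citet{kovalev25} for ASGO. The last of these also covers
H\"older smoothness, and is the most streamlined earlier proof that we know. A
variant bounds the gradient terms by Bregman divergences using co-coercivity,
and then cancels the divergences. It is used by \citet{ene} for diagonal AdaGrad
and by \citet{kovalev26} for an accelerated relative of ASGO. Both routes
estimate the accumulated square root through a bound on the gradients.

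\paragraph{Shifted Minimizers and Polar Factors.}
The closest antecedent of our argument is the analysis of the normalized
subgradient method by \citet[Section~3.2]{nesterov}, extended by
\citet{grimmer}. There the minimizer is moved along one normalized subgradient,
and the gap is bounded by the growth of $f$ around the minimizer. Quadratic
growth bounds of this kind are also studied by \citet{goujaud}. We normalize the
entire history of stochastic gradients at once. The duality that permits this is
standard. \citet{xie} interpret the gradient term of the regret as a dual norm,
and \citet{jiang} use the polar factor of an augmented matrix to design a
projection-free algorithm. We have not seen the polar factor used as a
comparator in a smooth convergence proof.

\section{The ASGO Algorithm}

\subsection{Notation and problem setting}

The spectral, trace and Frobenius norms are $\|\cdot\|_\op$, $\|\cdot\|_*$ and
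$\|\cdot\|_\F$. We write $\langle X,Y\rangle=\tr(X^\top Y)$, and
$\|X\|_H^2=\tr(HXX^\top)$ for $H\succeq0$. For such $H$ we have
$\|H\|_*=\tr H$. Sums over $t$ run from $0$ to $T-1$ unless indicated
otherwise. Beyond the spectral theorem and the cyclic property of the trace, we
need one fact about matrices:
\begin{align}\label{eq:order}
  \tr(AB)\le\tr(AC)\qquad\text{whenever } A\succeq0 \text{ and } B\preceq C.
\end{align}
It holds because $A^{1/2}(C-B)A^{1/2}\succeq0$.

The goal is to minimize $f(W)=\EE_\xi[f(W,\xi)]$ over $\RR^{m\times n}$. The
oracle $\nabla f(W;\xi)$ has mean $\nabla f(W)$, which denotes a subgradient if
$f$ is not differentiable. All samples $\xi$ are drawn independently.

\subsection{ASGO (Algorithm~\ref{alg:asgo})}

Algorithm~\ref{alg:asgo} is the method analyzed by \citet{an}. For a run of it
we write
\begin{align*}
  S=S_{T-1},\qquad X_t=W_t-W_*,\qquad
  D_\op=\max_{t<T}\|X_t\|_\op,\qquad D_\F=\max_{t<T}\|X_t\|_\F,
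\end{align*}
where $W_*$ is a fixed minimizer. We also set $S_{-1}=0$ and
$\Lambda_{-1}=\epsilon I$.

\begin{algorithm}[ht]
\caption{ASGO with a constant step size \citep{an}}\label{alg:asgo}
\begin{algorithmic}[1]
  \STATE \textbf{Input:} $W_0\in\RR^{m\times n}$, step size $\eta>0$, damping
  $\epsilon>0$, batch size $M$, horizon $T$
  \FOR{$t=0,\dots,T-1$}
  \STATE $G_t=$ average of $\nabla f(W_t;\xi)$ over $M$ fresh samples $\xi$
  \STATE $S_t=\big(\sum_{s\le t}G_sG_s^\top\big)^{1/2}$ and
  $\Lambda_t=S_t+\epsilon I$
  \STATE $W_{t+1}=W_t-\eta\Lambda_t^{-1}G_t$
  \ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Nonsmooth Theory}

\begin{assumption}[Convexity]\label{asm:convex}
The function $f$ is convex and attains its minimum at $W_*$.
\end{assumption}

\begin{theorem}[Nonsmooth convergence]\label{thm:nonsmooth}
Let Assumption~\ref{asm:convex} hold. Run Algorithm~\ref{alg:asgo} with
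$\eta=D$, where $D$ is a constant such that $D_\op\le D$ almost surely. Then
\begin{align*}
  \frac1T\sum_t\EE[f(W_t)]-f(W_*)\le
  \frac{3D}{2T}\,\EE\Big\|\Big(\sum_tG_tG_t^\top\Big)^{1/2}\Big\|_*
  +\frac{\epsilon\|X_0\|_\F^2}{2DT}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:nonsmooth}
If in addition $\EE[G_tG_t^\top]\preceq Q^2$ for all $t$, where $Q\succ0$, then
\begin{align*}
  \frac1T\sum_t\EE[f(W_t)]-f(W_*)\le
  \frac{3D\|Q\|_*}{2\sqrt T}+\frac{\epsilon\|X_0\|_\F^2}{2DT}.
\end{align*}
\end{corollary}

\begin{remark}
\citet{an} assume $\eta=D_\op$. Since $\eta$ is fixed before the run, this is
the case of equality in our hypothesis. Their damping term contains $D_\F$,
which is at least $\|X_0\|_\F$. Section~\ref{sec:discussion} explains how to
enforce the hypothesis by projection, and how to dispense with it.
\end{remark}

\paragraph{Comparison with the Original Statement.}
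Corollary~\ref{cor:nonsmooth} is Corollary~2 of \citet{an} with explicit
constants. Their Theorem~1 is printed with $1$ in place of our $3/2$. However,
the last display of its proof gives $3/2$, in agreement with \citet{xie} and
\citet{kovalev25}. The printed inequality is in fact false, and
Theorem~\ref{thm:nonsmooth} has the best leading constant that can replace it.

\begin{proposition}[The constant $3/2$ is optimal]\label{prop:sharp}
For any $c<3/2$ and $c'\ge0$, there are a convex function $f$ on
$\RR^{1\times2}$ and a noiseless run of Algorithm~\ref{alg:asgo} with
$\eta=D_\op=D_\F=1$ such that
\begin{align*}
  \sum_t\big(f(W_t)-f(W_*)\big)>c\,\|S\|_*+c'\epsilon .
\end{align*}
\end{proposition}

The upper bounds are proved in Appendix~\ref{app:nonsmooth}. The example, which
no other proof uses, is in Appendix~\ref{app:sharp}.

\section{Smooth Theory}

\begin{assumption}[Smoothness]\label{asm:smooth}
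For some $m\times m$ matrix $L\succ0$, the function $f$ is $1$-smooth in the
norm $\|\cdot\|_L$. Thus it is differentiable, and
$f(W+Z)\le f(W)+\langle\nabla f(W),Z\rangle+\frac12\|Z\|_L^2$ for all $W,Z$.
\end{assumption}

\begin{assumption}[Variance]\label{asm:variance}
For some $m\times m$ matrix $V\succ0$ and every $t$, the single-sample error
$E=\nabla f(W_t;\xi)-\nabla f(W_t)$ satisfies $\EE[EE^\top]\preceq V^2$.
\end{assumption}

\begin{theorem}[Smooth convergence]\label{thm:smooth}
Let Assumptions~\ref{asm:convex}--\ref{asm:variance} hold. Run
Algorithm~\ref{alg:asgo} with $\eta=D$, where $D$ is a constant such that
$D_\op\le D$ almost surely. Then
\begin{align*}
  \frac1T\sum_t\EE[f(W_t)]-f(W_*)\le
  \frac{9D^2\|L\|_*}{8T}+\frac{3D\|V\|_*}{2\sqrt{MT}}
  +\frac{\epsilon\|X_0\|_\F^2}{2DT}.
\end{align*}
\end{theorem}

Term by term, this implies Theorem~3 of \citet{an} exactly as printed, whose
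right-hand side is
\begin{align*}
  \frac{4D_\op^2\|L\|_*}{T}+\frac{2\sqrt2D_\op\|V\|_*}{\sqrt{MT}}
  +\frac{2\epsilon D_\F^2}{D_\op T}.
\end{align*}
That statement is therefore correct, although its original derivation starts
from the constant excluded by Proposition~\ref{prop:sharp}.

\paragraph{Intuition for the Proof.}
Place the gradients side by side in one $m\times nT$ matrix
$[G_0,\dots,G_{T-1}]$, and let $[U_0,\dots,U_{T-1}]$ be its polar factor. Up to
the damping term, the regret bound for ASGO says exactly that
\begin{align*}
  \sum_t\langle G_t,W_t-C_t\rangle\le0,\qquad
  \text{where } C_t=W_*+\tfrac32D\,U_t .
\end{align*}
Without noise, convexity now shows that the iterates are on average as good as
the points $C_t$. Since $\sum_tU_tU_t^\top\preceq I$, the total excess of those
points is at most $\frac98D^2\|L\|_*$, however large $T$ is. Noise enters the
displayed inequality linearly, so separating it from the gradient is a
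subtraction. Appendix~\ref{app:smooth} gives the proof.

\paragraph{Comparison with Earlier Proofs.}
Table~\ref{tab:compare} lists the steps that follow the regret bound. The
framework of \citet{kovalev25} covers other preconditioners too, so we count
only the steps that remain when it is specialized to ASGO. The one new
ingredient that replaces the removed steps is the pair of identities
$S^\dagger S^2=S$ and $S^\dagger S^2S^\dagger=SS^\dagger$ for the pseudoinverse
$S^\dagger$.

\begin{table}[ht]
\centering\small
\caption{From the regret bound to the smooth rate. Lemma numbers refer to the
paper in each column.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Step & \citet{an} & \citet{kovalev25} & Here\\
\midrule
Split gradient and noise under the root & Lemmas 3, 7 & Lemma 6 & not needed\\
Estimate the gradient part of the root & Lemmas 4, 6, 8 & Lemma 6 & not needed\\
Estimate the noise & Lemmas 4, 6, 8 & Lemma 6 & Cauchy--Schwarz\\
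Bound gradients by the gap & cited & Lemma 3 & not needed\\
Solve an implicit inequality & needed & needed & not needed\\
\midrule
Constants (smoothness, noise) & $4,\ 2\sqrt2$ & $3,\ 3$ & $9/8,\ 3/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The point $C_t$ depends on the whole run, including its future. This is harmless
because convexity and smoothness are applied on each sample path. The only noise
term that we discard as having mean zero pairs the noise at time $t$ with $X_t$,
which is determined by the past.
\end{remark}

\section{Further Discussions on the Proof}\label{sec:discussion}

\paragraph{Other Step Sizes and Growth Conditions.}
The length of the shift may itself be random, and Assumption~\ref{asm:smooth} is
used only at $W=W_*$. The same proof therefore gives a statement with no
hypothesis on the iterates (see Appendix~\ref{app:general}).

\begin{proposition}\label{prop:general}
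Let Assumptions~\ref{asm:convex} and~\ref{asm:variance} hold. Suppose that
$f(W_*+Z)-f(W_*)\le\omega(\|Z\|_L^2)$ for all $Z$, where $L\succeq0$ and
$\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing. For any $\eta>0$,
the quantity $K=\big(\EE[(\eta+D_\op^2/(2\eta))^2]\big)^{1/2}$ is finite, and
\begin{align*}
  \frac1T\sum_t\EE[f(W_t)]-f(W_*)\le
  \omega\Big(\frac{K^2\|L\|_*}{T}\Big)+\frac{K\|V\|_*}{\sqrt{MT}}
  +\frac{\epsilon\|X_0\|_\F^2}{2\eta T}.
\end{align*}
\end{proposition}

Like $D_\op$, the quantity $K$ may grow with $T$. When it is bounded, the choice
$\omega(s)\propto s^{(1+\nu)/2}$ with $\nu\in[0,1]$ gives the term of order
$T^{-(1+\nu)/2}$ that \citet{kovalev25} obtains under global H\"older
smoothness.

\paragraph{Incorporating Projection.}
Following Appendix~H of \citet{an}, one can project each new iterate in the norm
$\|\cdot\|_{\Lambda_t}$ onto a compact convex set containing $W_0$ and $W_*$.
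Projection does not increase $\|X_{t+1}\|_{\Lambda_t}$. Hence the equality in
\eqref{eq:step} below becomes ``$\le$'', and nothing else changes.
Theorems~\ref{thm:nonsmooth} and~\ref{thm:smooth} then hold with $D$ equal to
the spectral-norm diameter of the set.

\paragraph{Connection with Muon.}
Without momentum, Muon \citep{jordan} moves the iterate along the polar factor
of the current gradient. Our proof applies the same operation to the whole
gradient history, and uses the result to move the minimizer. The shift is used
only in the analysis and is never computed.

\section{Conclusions}

Up to damping, ASGO has no regret against a slightly shifted minimizer. This
observation reduces its smooth convergence theorem to a few lines and improves
the constants. We have also determined the optimal leading constant in the
nonsmooth theorem. We do not know whether the constants of
Theorem~\ref{thm:smooth} are optimal. As with the original theorems, the results
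concern convex objectives and do not cover the practical variant with momentum
and moving averages.

\appendix

\section{Auxiliary Lemmas for the Proof}\label{app:lemmas}

\begin{lemma}[Regret]\label{lem:regret}
On every run of Algorithm~\ref{alg:asgo} with $D_\op\le D$,
\begin{align*}
  \sum_t\langle G_t,X_t\rangle\le\kappa\|S\|_*+\rho,\qquad\text{where}\quad
  \kappa=\eta+\frac{D^2}{2\eta},\quad
  \rho=\frac{\epsilon\|X_0\|_\F^2}{2\eta}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta=S_t-S_{t-1}=\Lambda_t-\Lambda_{t-1}$. Expanding
$(S_t-\Delta)^2=S_t^2-G_tG_t^\top$ gives
\begin{align}\label{eq:identity}
  S_t\Delta+\Delta S_t=G_tG_t^\top+\Delta^2 .
\end{align}
If $\Delta v=\delta v$ for a unit vector $v$, then \eqref{eq:identity} gives
$2\delta\,v^\top S_tv\ge\delta^2$, which rules out $\delta<0$. So
$\Delta\succeq0$. Since $X_tX_t^\top\preceq D^2I$ and
$\Lambda_t^{-1}S_t=S_t\Lambda_t^{-1}\preceq I$, it follows from
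\eqref{eq:order} and \eqref{eq:identity} that
\begin{align*}
  \|X_t\|_\Delta^2\le D^2\tr\Delta,\qquad
  \|G_t\|_{\Lambda_t^{-1}}^2\le2\tr(\Lambda_t^{-1}S_t\Delta)\le2\tr\Delta .
\end{align*}
Now expand the square of $X_{t+1}=X_t-\eta\Lambda_t^{-1}G_t$:
\begin{align}\label{eq:step}
  2\eta\langle G_t,X_t\rangle+\|X_{t+1}\|_{\Lambda_t}^2-\|X_t\|_{\Lambda_{t-1}}^2
  =\|X_t\|_\Delta^2+\eta^2\|G_t\|_{\Lambda_t^{-1}}^2
  \le(D^2+2\eta^2)\tr(S_t-S_{t-1}).
\end{align}
Sum over $t$, drop $\|X_T\|_{\Lambda_{T-1}}^2\ge0$, and divide by $2\eta$.
\end{proof}

\begin{lemma}[Polar factor]\label{lem:polar}
Let $U_t=S^\dagger G_t$, where $S^\dagger$ is obtained from $S$ by inverting its
nonzero eigenvalues. Then:
\begin{enumerate}
  \item[(a)] $\sum_t\langle G_t,U_t\rangle=\|S\|_*$;
  \item[(b)] $\sum_t\|U_t\|_H^2\le\|H\|_*$ for every $H\succeq0$;
  \item[(c)] $\EE\sum_t\langle Y_t,U_t\rangle\le\sqrt T\,\|H\|_*$ for a fixed
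  $H\succ0$ and any random $Y_t$ with $\EE[Y_tY_t^\top]\preceq H^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_tU_tG_t^\top=S^\dagger S^2=S$ and
$\sum_tU_tU_t^\top=S^\dagger S^2S^\dagger\preceq I$. Taking traces, with
\eqref{eq:order}, gives (a) and (b). In (c), \eqref{eq:order} gives
$\EE\|Y_t\|_{H^{-1}}^2\le\|H\|_*$. By Cauchy--Schwarz and (b),
\[
  \EE\sum_t\langle Y_t,U_t\rangle\le
  \Big(\EE\sum_t\|Y_t\|_{H^{-1}}^2\Big)^{1/2}
  \Big(\EE\sum_t\|U_t\|_H^2\Big)^{1/2}\le\sqrt T\,\|H\|_* .\qedhere
\]
\end{proof}

\section{Proof of Nonsmooth Convergence of ASGO}\label{app:nonsmooth}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth} and
Corollary~\ref{cor:nonsmooth}]
The matrix $X_t$ is bounded and is determined before batch $t$ is drawn. By
convexity and unbiasedness,
$\EE[f(W_t)]-f(W_*)\le\EE\langle G_t,X_t\rangle$. Sum over $t$ and apply
Lemma~\ref{lem:regret}, where $\eta=D$ gives $\kappa=\frac32D$. For the
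corollary, Lemma~\ref{lem:polar}(a) and (c) with $Y_t=G_t$ and $H=Q$ give
$\EE\|S\|_*\le\sqrt T\,\|Q\|_*$.
\end{proof}

\section{Proof of Smooth Convergence of ASGO}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $C_t=W_*+\kappa U_t$ and $N_t=G_t-\nabla f(W_t)$. Lemmas~\ref{lem:regret}
and~\ref{lem:polar}(a) say that $\sum_t\langle G_t,W_t-C_t\rangle\le\rho$. By
convexity, on every sample path,
\begin{align}\label{eq:convex}
  \sum_t\big(f(W_t)-f(C_t)\big)\le\sum_t\langle G_t-N_t,W_t-C_t\rangle
  \le\rho-\sum_t\langle N_t,X_t\rangle+\kappa\sum_t\langle N_t,U_t\rangle .
\end{align}
By smoothness, $\nabla f(W_*)=0$ and Lemma~\ref{lem:polar}(b),
\begin{align}\label{eq:growth}
  \sum_t\big(f(C_t)-f(W_*)\big)\le\frac{\kappa^2}{2}\sum_t\|U_t\|_L^2
  \le\frac{\kappa^2}{2}\|L\|_* .
\end{align}
Given the past, $N_t$ is an average of $M$ independent centered errors. Hence
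$\EE\langle N_t,X_t\rangle=0$ and, as the cross terms vanish,
$\EE[N_tN_t^\top]\preceq V^2/M$. Add \eqref{eq:convex} and \eqref{eq:growth},
take expectations, and use Lemma~\ref{lem:polar}(c) with $H=V/\sqrt M$:
\begin{align*}
  \sum_t\big(\EE[f(W_t)]-f(W_*)\big)\le
  \frac{\kappa^2}{2}\|L\|_*+\kappa\sqrt{\frac TM}\,\|V\|_*+\rho .
\end{align*}
Substituting $\eta=D$ and $\kappa=\frac32D$ and dividing by $T$ proves the
theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

In the example, one coordinate oscillates around zero and contributes about
$\|S\|_*$ to the total gap. The other descends slowly, with almost no effect on
$S$, and contributes about $\frac12\|S\|_*$.

\begin{proof}
Fix an integer $k\ge4$ and set $N=k^4$, $T=k^6$, $a=k^{-4}$, $\epsilon=k$ and
$\eta=1$. Let $f(x,y)=a|x|+|y|$, so that $W_*=0$. The oracle returns the
subgradient $(a\sgn x,\sgn y)$, with $\sgn0=0$. Define
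\begin{align*}
  s_t=\sqrt{\min(t+1,N)+(t+1)a^2},\qquad h_t=\frac1{k+s_t},\qquad
  d_t=a\sum_{j<t}h_j .
\end{align*}
Put $u_t=0$ for $t\ge N$ and $u_t=h_t-u_{t+1}$ for $t<N$. Since $h_t$ is
strictly decreasing, backward induction gives $0<u_t\le h_t\le1/k$ for $t<N$.
Finally, let
\begin{align*}
  x_0=\min_{t<T}\Big(d_t+\sqrt{1-u_t^2}\Big)\ge1-k^{-2},\qquad x_t=x_0-d_t .
\end{align*}

\emph{The trajectory.} We have $\sum_{j<N}h_j\le\sum_{j<N}(j+1)^{-1/2}\le2k^2$,
and $h_j\le1/(k+k^2)$ for $j\ge N$. Thus, for $t<T$,
\begin{align}\label{eq:x}
  x_t\ge1-\frac3{k^2}-\frac{k}{k+1}\cdot\frac tT>\frac1{k+1}-\frac3{k^2}>0 .
\end{align}
Start the algorithm at $W_0=(x_0,u_0)$. Then $W_t=(x_t,(-1)^tu_t)$ for all $t<T$,
by induction. Indeed, the subgradient at this point is $(a,(-1)^t)$ for $t<N$
and $(a,0)$ for $t\ge N$. Hence $S_t=s_t$ and $\Lambda_t^{-1}=h_t$, and the
update leads to the next point. The choice of $x_0$ gives
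$0<x_t\le\sqrt{1-u_t^2}$ for all $t<T$, with equality for some $t$. Therefore
$D_\op=D_\F=1=\eta$.

\emph{The gap.} By the first inequality in \eqref{eq:x},
$\sum_tax_t\ge aT(\frac12-3k^{-2})=\frac12k^2-3$. For $t<N$ we have
$u_t+u_{t+1}=h_t$ and $s_t\le\sqrt{t+2}$, so
\begin{align*}
  \sum_tu_t\ge\frac12\sum_{t<N}h_t\ge\frac12\int_2^{N+2}\frac{dz}{k+\sqrt z}
  =\Big[r-k\log(k+r)\Big]_{r=\sqrt2}^{r=\sqrt{N+2}}=k^2-O(k\log k).
\end{align*}
Altogether $\sum_tf(W_t)\ge\frac32k^2-O(k\log k)$, whereas
$c\|S\|_*+c'\epsilon=c\sqrt{k^4+k^{-2}}+c'k=ck^2+O(k)$. The claim follows for
large $k$.
\end{proof}

Multiplying $f$ and $\epsilon$ by the same positive number leaves the iterates
unchanged and scales both sides equally. So the example exists for every
$\epsilon>0$, however small.

\section{Proof of Section~\ref{sec:discussion}}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
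Since $G_tG_t^\top\preceq S_t^2\preceq\Lambda_t^2$, each step has spectral norm
at most $\eta$. Thus $D_\op\le\|X_0\|_\op+\eta T$, and $K$ is finite. Apply
Lemma~\ref{lem:regret} on each sample path with $D=D_\op$. Then
\eqref{eq:convex} holds with a random $\kappa$ satisfying $\EE[\kappa^2]=K^2$,
and Lemma~\ref{lem:polar}(b) gives
$\EE\sum_t\|\kappa U_t\|_H^2\le K^2\|H\|_*$ for every fixed $H\succeq0$. In place
of \eqref{eq:growth}, Jensen's inequality yields
\begin{align*}
  \frac1T\,\EE\sum_t\big(f(C_t)-f(W_*)\big)\le
  \omega\Big(\frac1T\,\EE\sum_t\|\kappa U_t\|_L^2\Big)\le
  \omega\Big(\frac{K^2\|L\|_*}{T}\Big).
\end{align*}
The Cauchy--Schwarz step of Lemma~\ref{lem:polar}(c), with $\kappa U_t$ in place
of $U_t$, gives $\EE\sum_t\langle N_t,\kappa U_t\rangle\le K\sqrt{T/M}\,\|V\|_*$.
As before, $\EE\langle N_t,X_t\rangle=0$. Take expectations in
\eqref{eq:convex}, divide by $T$, and add the last display.
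\end{proof}

\end{document}
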